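\documentclass[a4paper,11pt]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\V}{\mathcal V}
\newcommand{\In}{\mathrm{in}}
\newcommand{\Out}{\mathrm{out}}

\begin{document}

\title{\bf A Short Proof of Consensus under Balanced Persistent Flows}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider discrete-time averaging among $N$ agents whose self-weights are bounded away
from zero and whose interactions are arc-balanced or cut-balanced over windows of fixed
length. Xia, Shi, Meng, Cao and Johansson showed that global consensus is then
equivalent to the existence of a directed spanning tree of persistent arcs, and stated
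convergence rates. We give a short, self-contained proof based on one inequality for the
influence of a set of agents on a later state. In the cut-balanced case, an induction
that adds one agent to the set replaces the Lyapunov functions, sorted dynamics and
sampled systems of earlier proofs. Both equivalences follow, with better contraction
factors, and so does the stated convergence time for arc balance. The stated convergence
time for cut balance follows for $N\le3$. We show by an example that it is false for
every $N\ge4$, and we prove a corrected form for all $N$.
\end{abstract}

\section{Introduction}

Repeated averaging is a basic model of opinion formation and distributed computation.
When all nonzero weights are bounded below, agreement can be proved by following a set
of agents that grows one member at a time; see \cite{BHOT,Mo} for this setting and
\cite{PCC} for a survey. When weights may be arbitrarily small, the natural object is
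the persistent graph, formed by the arcs of infinite total weight. Its connectivity
does not force agreement unless the weights are also balanced in some way.

Two such conditions are the cut balance of Hendrickx and Tsitsiklis \cite{HT} and the
arc balance of Shi and Johansson \cite{SJ}. Martin and Hendrickx \cite{MH} allowed cut
balance to hold on average in continuous time. Xia, Shi, Meng, Cao and Johansson
\cite{X} treated both conditions over windows of fixed length in discrete time, with
self-weights bounded below. Their two theorems are our subject.

Cut balance is the harder case, and we know of two routes through it. The first sorts
the states and studies weighted sums of the sorted values \cite{HT,BM}; Martin and
Girard \cite{MG} obtained a rate in this way. The second, due to Touri and Nedi\'c
\cite{TN}, constructs a uniformly positive absolute probability sequence, builds a
quadratic Lyapunov function from it, and then excludes lasting gaps between states.
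Parasnis, Franceschetti and Touri \cite{PFT} extended the first of these three steps to
approximately reciprocal chains, which include those that are cut-balanced over
windows, by an induction involving substochastic chains. The proof in \cite{X} samples
the system once per window, transfers the hypotheses to the sampled matrices, and
invokes a known convergence theorem. For the rate it passes to balanced asymmetry
\cite{BM}, sorts the states, and refers to \cite{MG} for the final estimates.

Here we fix one agent at a final time and bound from below the total influence that a
\emph{set} of agents at an earlier time has on it. Exchanges inside the set do not
change this total, so only one cut matters at a time. If a set has small influence,
then so does a set with one more member at a later time. Since the whole network has
influence one, this gives a lower bound. That argument, Lemma~\ref{lm:cut}, yields
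convergence and its rate together, directly for the original matrices. No outside
result on consensus is used.

We recover both theorems of \cite{X} with one exception, which cannot be avoided: the
convergence time in \cite[Theorem~2(ii)]{X} is false as stated when there are four or
more agents. We prove it as stated for two or three agents. For any number of agents we
prove a corrected form, and we strengthen the contraction estimate from which it was
derived.

Several ingredients are borrowed. The influence vector is a finite-horizon form of
Kolmogorov's absolute probability sequence, whose use for balanced chains is central to
\cite{TN,PFT}. Measuring time by $\lfloor N/2\rfloor$ intervals in which every cut
carries enough flow comes from \cite{MG}. Lemma~\ref{lm:contract} is a variant of the
classical ergodicity coefficient bound \cite{Se}, and the necessity of a spanning tree
is in \cite{SJ}. For arc balance we keep the stopping times and weight estimates of
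\cite{X}, and replace its layer-by-layer state estimates by a one-line bound similar to
\cite[Lemma~4]{PFT}. We have not found the induction of Lemma~\ref{lm:cut} in earlier
work.

Section~\ref{se:problem} states the results, and Sections~\ref{se:one} and
\ref{se:two} prove them. Section~\ref{se:disc} contains the counterexample and shows
that one induction covers both consensus criteria. Section~\ref{se:concl} concludes.

\section{Problem Formulation and Main Results}\label{se:problem}

\subsection{Problem Formulation}

Let $\V=\{1,\dots,N\}$ with $N\ge2$. From an initial time $t_0\ge0$, the state
$x(t)\in\mathbb R^N$ obeys
\begin{equation}\label{eq:sys}
x(t+1)=A(t)x(t),\qquad A(t)=[a_{ij}(t)].
\end{equation}

\begin{assumption}\label{as:1}
Each $A(t)$ is nonnegative with row sums one, and there is $\eta\in(0,1)$ with
$a_{ii}(t)\ge\eta$ for all $i$ and $t$.
\end{assumption}

Intervals consist of integers, so $[s,u)=\{s,\dots,u-1\}$. For a weight or a sum of
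weights $f$ and an interval $I$, we write $f(I)=\sum_{t\in I}f(t)$.

\begin{definition}
An arc $(j,i)$ with $j\ne i$ is \emph{persistent} if $a_{ij}([0,\infty))=\infty$. These
arcs form the \emph{persistent graph} $\mathbb G_p=(\V,\mathcal E_p)$.
\end{definition}

\begin{definition}
System \eqref{eq:sys} reaches \emph{global consensus} if, whatever $t_0$ and $x(t_0)$
are, all $x_i(t)$ converge to a common limit.
\end{definition}

\subsection{Balance Conditions}

The flows out of and into a set $S\subseteq\V$ are
\[
\Out_S(t)=\sum_{i\notin S,\,j\in S}a_{ij}(t),\qquad
\In_S(t)=\sum_{i\in S,\,j\notin S}a_{ij}(t).
\]
Fix an integer $L\ge1$ and a real $K\ge1$. A \emph{window} is any interval $[s,s+L)$
with $s\ge0$.

\begin{assumption}[Arc balance]\label{as:2}
$a_{kl}(J)\le K a_{ij}(J)$ for every window $J$ and all $(j,i),(l,k)\in\mathcal E_p$.
\end{assumption}

\begin{assumption}[Cut balance]\label{as:3}
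$\Out_S(J)\le K\,\In_S(J)$ for every window $J$ and every nonempty $S\subsetneq\V$.
\end{assumption}

Taking complements in Assumption~\ref{as:3} gives $\In_S(J)\le K\,\Out_S(J)$ as well.
Counting self-loops as persistent arcs would only strengthen Assumption~\ref{as:2}, so
our results cover that reading too.

\subsection{Main Results}

Put $H(t)=\max_ix_i(t)$, $h(t)=\min_ix_i(t)$ and $\Psi(t)=H(t)-h(t)$. Averaging never
raises $H$ or lowers $h$. Hence $\Psi$ is nonincreasing, and the states have a common
limit exactly when $\Psi(t)\to0$. In the bounds $\Psi(t)\le\epsilon\Psi(t_0)$ below we
take $0<\epsilon<1$, since they are trivial for $\epsilon\ge1$. Write
$\lambda=\ln\eta/(\eta-1)\ge1$.

\begin{theorem}\label{th:1}
Let Assumptions~\ref{as:1} and \ref{as:2} hold.

\noindent(i) Global consensus is reached if and only if $\mathbb G_p$ has a directed
spanning tree.

\noindent(ii) Suppose it has one. Let $d_0$ be its diameter (the largest finite
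distance), and let $\ell$ be any node entered by a persistent arc. Take $\varepsilon>0$,
$\delta>L(N-1)(1-\eta)$, and $T_\varepsilon\ge t_0$ such that every nonpersistent arc
has weight at most $\varepsilon$ on $[T_\varepsilon,\infty)$. Set
\[
\mathbf R=\frac1K\Big[\frac{\delta}{N-1}-L(1-\eta)\Big],\qquad
\mathbf Q=e^{-\lambda(N-1)(K(1-\eta+\delta)+L(1-\eta)+\varepsilon)},
\]
\[
\mathbf A(t)=\sum_{j:\,(j,\ell)\in\mathcal E_p}a_{\ell j}(t),\qquad
\omega_1=\bigg\lceil\frac{\ln\epsilon}
{\ln(1-\frac12\mathbf Q^{2d_0}\mathbf R^{d_0})}\bigg\rceil .
\]
Then $\Psi(t)\le\epsilon\Psi(t_0)$ for all $t\ge T_\varepsilon+t^*$, where $t^*$ is the
least $n\ge1$ with
$\mathbf A([T_\varepsilon,T_\varepsilon+n))\ge\omega_1d_0(\delta+1)$.
\end{theorem}

For the second theorem, call a finite interval $I$ \emph{connecting} if
$\Out_S(I)\ge1/(2K)$ for every nonempty $S\subsetneq\V$. Set
\[
m=\Big\lfloor\frac N2\Big\rfloor,\quad
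\rho=\frac{\eta^L}{2+4K\eta},\quad
W=\frac{\eta^L}{(N-1)L},\quad
K_*=\max\Big\{\frac{(N-1)K}{\eta^{L-1}},\frac{N-1}{\eta^L}\Big\}.
\]
The constants $W$ and $K_*$ are those of \cite{X}. Note that
\begin{equation}\label{eq:rho}
\rho^{-1}=2\eta^{-L}+4K\eta^{1-L}\le\frac{6K_*}{N-1}<8N^2K_*.
\end{equation}

\begin{theorem}\label{th:2}
Let Assumptions~\ref{as:1} and \ref{as:3} hold.

\noindent(i) Global consensus is reached if and only if $\mathbb G_p$ has a directed
spanning tree.

\noindent(ii) If $s\ge t_0$ and $[s,T)$ contains $m$ disjoint connecting intervals, then
\[
\Psi(T)\le(1-\rho^m)\Psi(s).
\]

\noindent(iii) Suppose $\mathbb G_p$ has a directed spanning tree. With
$J_k=[t_0+kL,\,t_0+(k+1)L)$, let
\begin{equation}\label{eq:F}
F(n)=\min_{S(0),\dots,S(n)}\;W\sum_{k=0}^{n-1}\;
\sum_{i\notin S(k+1),\,j\in S(k)}a_{ij}(J_k),
\end{equation}
where the minimum is over subsets of $\V$ with $1\le|S(k)|\le m$. Let
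\[
\omega_2=\bigg\lceil\frac{\ln\epsilon}{\ln(1-(8N^2K_*)^{-m})}\bigg\rceil,\qquad
k^*=\inf\{n\ge1:\ F(n)\ge\omega_2m(\eta^L+1)\}.
\]
Then $k^*$ is finite, and $\Psi(t)\le\epsilon\Psi(t_0)$ for all $t\ge t_0+k^*L$.
\end{theorem}

\begin{remark}\label{rm:compare}
Theorem~\ref{th:1} and Theorem~\ref{th:2}(i) are the corresponding statements of
\cite{X}. Theorem~2(ii) of \cite{X} is our part (iii), except that the minimum in
\eqref{eq:F} is taken over nonempty proper subsets \emph{of one common cardinality}.
For $N\le3$ our sets are singletons. Our minimum is then no smaller and our $k^*$ no
larger, so the statement in \cite{X} follows. For $N\ge4$ that statement is false, by
Example~\ref{ex}.

The estimate behind it in \cite{X} is a contraction by $1-(8N^2K_*)^{-m}$ over $m$
successive intervals, on each of which the common-cardinality minimum reaches $1$.
Constant sequences $S(k)=S$ show that such intervals are connecting. So, by
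\eqref{eq:rho}, part (ii) implies that estimate for every $N$, with a better factor.
\end{remark}

\section{Proof of Theorem~\ref{th:1}}\label{se:one}

We begin with three lemmas that serve both theorems and need only
Assumption~\ref{as:1}.

\subsection{Key Lemmas}

Fix a final time $T$ and a node $v$. Let $p(T)$ be the $v$th unit row vector, and
define $p(t)=p(t+1)A(t)$ for $0\le t<T$. Each $p(t)$ is a probability vector, and
\begin{equation}\label{eq:dual}
x_v(T)=\sum_jp_j(t)x_j(t)\qquad(t_0\le t\le T).
\end{equation}
We call $p_S(t)=\sum_{j\in S}p_j(t)$ the \emph{influence} of $S$ at time $t$. Put
\[
\theta_S(t)=\max\{\eta,\,1-\In_S(t)\}\in[\eta,1],\qquad
q_S(s,u)=\prod_{t=s}^{u-1}\theta_S(t).
\]
We have $\prod(1-y_t)\ge1-\sum y_t$ for $y_t\in[0,1]$, and concavity gives
$\ln y\ge-\lambda(1-y)$ for $y\in[\eta,1]$. As $1-\theta_S\le\In_S$, these yield
\begin{equation}\label{eq:q}
q_S(s,u)\ge1-\In_S([s,u)),\qquad q_S(s,u)\ge e^{-\lambda\,\In_S([s,u))}.
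\end{equation}

\begin{lemma}\label{lm:basic}
For $S\subseteq\V$ and $s\le u\le T$,
\begin{equation}\label{eq:basic}
p_S(s)\ge q_S(s,u)\,p_S(u)
+\sum_{t=s}^{u-1}q_S(s,t)\sum_{i\notin S,\,j\in S}p_i(t+1)a_{ij}(t).
\end{equation}
\end{lemma}
\begin{proof}
Every $i\in S$ satisfies $\sum_{j\in S}a_{ij}(t)\ge\theta_S(t)$. Therefore
\[
p_S(t)=\sum_ip_i(t+1)\sum_{j\in S}a_{ij}(t)
\ge\theta_S(t)p_S(t+1)+\sum_{i\notin S,\,j\in S}p_i(t+1)a_{ij}(t).
\]
Apply this for $t=s,\dots,u-1$ in turn.
\end{proof}

\begin{lemma}\label{lm:contract}
Let $t_0\le s\le T$ and $h(s)\le\xi\le H(s)$. Suppose that, for every $v$, both
$\{j:x_j(s)\ge\xi\}$ and $\{j:x_j(s)\le\xi\}$ have influence at least $\gamma$ at time
$s$. Then $\Psi(T)\le(1-\gamma)\Psi(s)$.
\end{lemma}
\begin{proof}
By \eqref{eq:dual}, every $v$ satisfies
$h(s)+\gamma(\xi-h(s))\le x_v(T)\le H(s)-\gamma(H(s)-\xi)$. The two bounds differ by
$(1-\gamma)\Psi(s)$.
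\end{proof}

\begin{lemma}\label{lm:nec}
If $\mathbb G_p$ has no directed spanning tree, then global consensus fails.
\end{lemma}
\begin{proof}
In this case $\mathbb G_p$ has two strong components $S_1,S_2$ that no persistent arc
enters. Choose $t_0$ with $\In_{S_l}([t_0,\infty))\le1/3$ for $l=1,2$. For $v\in S_l$
and $T\ge t_0$, \eqref{eq:basic} and \eqref{eq:q} give $p_{S_l}(t_0)\ge2/3$. Let
$x(t_0)$ be the indicator vector of $S_1$. By \eqref{eq:dual}, the states stay at least
$2/3$ on $S_1$ and at most $1/3$ on $S_2$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:1} (i)}

Necessity is Lemma~\ref{lm:nec}. For sufficiency, use the notation of part (ii). Let
$\tau_0=T_\varepsilon$, and let $\tau_{n+1}$ be the first time with
$\mathbf A([\tau_n,\tau_{n+1}))\ge\delta$. These times are finite because a persistent
arc enters $\ell$. Since $\mathbf A(t)\le1-\eta$, each interval
$I=[s,u)=[\tau_n,\tau_{n+1})$ satisfies
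\begin{equation}\label{eq:block}
\delta\le\mathbf A(I)\le\delta+1-\eta .
\end{equation}

Split $I$ into windows and fewer than $L$ remaining instants. Assumption~\ref{as:2}
gives $a_{kl}(I)\le Ka_{ij}(I)+L(1-\eta)$ for any two persistent arcs. By
\eqref{eq:block}, some persistent arc entering $\ell$ has weight between
$\delta/(N-1)$ and $\delta+1-\eta$ on $I$. Comparing with it in both directions, we get
\[
\mathbf R\le a_{ij}(I)\le K(1-\eta+\delta)+L(1-\eta)
\qquad\text{for all }(j,i)\in\mathcal E_p .
\]
All other arcs have weight at most $\varepsilon$ on $I$. By \eqref{eq:q}, the product
$q_{\{j\}}$ is thus at least $\mathbf Q$ on every subinterval of $I$, for every node
$j$.

Let $T\ge u$ and apply Lemma~\ref{lm:basic} to singletons. The first term of
\eqref{eq:basic} gives $p_i(t)\ge\mathbf Qp_i(u)$ for $s\le t\le u$. For
$(j,i)\in\mathcal E_p$, the second term then gives
\[
p_j(s)\ge\mathbf Q\sum_{t\in I}p_i(t+1)a_{ij}(t)\ge\mathbf Q^2\mathbf R\,p_i(u).
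\]
The bound $p_j(s)\ge\mathbf Q^2\mathbf R\,p_i(u)$ also holds for $j=i$, because
$\mathbf Q\mathbf R\le e^{-\delta}\delta<1$.

A root $r$ of $\mathbb G_p$ reaches any $v$ in exactly $d_0$ moves, each of which stays
put or follows a persistent arc. Take $T=\tau_{n+d_0}$ and use one interval per move to
obtain $p_r(\tau_n)\ge(\mathbf Q^2\mathbf R)^{d_0}$. Lemma~\ref{lm:contract} with
$\xi=x_r(\tau_n)$ yields
\begin{equation}\label{eq:arc}
\Psi(\tau_{n+d_0})\le(1-\mathbf Q^{2d_0}\mathbf R^{d_0})\,\Psi(\tau_n)\qquad(n\ge0).
\end{equation}
Hence $\Psi(t)\to0$.\qed

\subsection{Proof of Theorem~\ref{th:1} (ii)}

By \eqref{eq:block}, $\mathbf A([\tau_0,\tau_{\omega_1d_0}))<\omega_1d_0(\delta+1)$, so
$T_\varepsilon+t^*>\tau_{\omega_1d_0}$. For $t\ge T_\varepsilon+t^*$, \eqref{eq:arc}
gives
$\Psi(t)\le(1-\mathbf Q^{2d_0}\mathbf R^{d_0})^{\omega_1}\Psi(t_0)\le\epsilon\Psi(t_0)$.
In particular, the factor $\frac12$ in $\omega_1$ is not needed.\qed

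\section{Proof of Theorem~\ref{th:2}}\label{se:two}

Assumptions~\ref{as:1} and \ref{as:3} are in force throughout this section.

\subsection{Technical Preliminaries}

The next lemma is the core of the paper. It says that each node left out of a set costs
one connecting interval and one factor $\rho$.

\begin{lemma}\label{lm:cut}
If $[s,T)$ contains $k$ disjoint connecting intervals, then $p_S(s)\ge\rho^k$ for every
nonempty $S$ with $|\V\setminus S|\le k$.
\end{lemma}
\begin{proof}
We use induction on $k$, for all $s\le T$ at once. Since $p_\V=1$, we may assume that
$S\ne\V$, and so $k\ge1$.

Let $u\ge s$ be the first time with $\Out_S([s,u+1))\ge1/(2K)$. It comes no later than
the last instant of the earliest of the $k$ intervals, so $[u+1,T)$ contains the other
$k-1$.

Split $[s,u)$ into windows followed by at most $L-1$ instants. The total outflow of $S$
in these windows is less than $1/(2K)$, so by Assumption~\ref{as:3} its total inflow in
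them is at most $1/2$. Using \eqref{eq:q} on the windows and $\theta_S\ge\eta$ on the
rest, we find
\[
q:=q_S(s,u)\ge\tfrac12\eta^{L-1}.
\]

Choose $i\notin S$ and $\tau\in\{s+1,\dots,u+1\}$ so that $p_i(\tau)$ is smallest. The
first term of \eqref{eq:basic} on $[s,\tau)$ and the second term of \eqref{eq:basic} on
$[s,u+1)$ give, respectively,
\[
p_S(s)\ge\eta q\,p_S(\tau),\qquad p_S(s)\ge\frac{q}{2K}\,p_i(\tau).
\]
The induction hypothesis applies to $S\cup\{i\}$ at time $\tau$. Therefore
\[
\rho^{k-1}\le p_S(\tau)+p_i(\tau)\le\frac{\eta^{-1}+2K}{q}\,p_S(s)
\le\frac{p_S(s)}{\rho}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{th:2} (i) and (ii)}

Let $\xi$ be a median of $x_1(s),\dots,x_N(s)$. Each of the two sets in
Lemma~\ref{lm:contract} omits at most $m$ nodes, so by Lemma~\ref{lm:cut} we may take
$\gamma=\rho^m$ there. This proves (ii).

Necessity in (i) is Lemma~\ref{lm:nec}. Conversely, a spanning tree crosses every cut
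in some direction. So for each nonempty $S\subsetneq\V$, one of $\In_S$ and $\Out_S$
has an infinite sum, and by Assumption~\ref{as:3} both do. Thus every instant begins a
connecting interval, and repeated use of (ii) gives $\Psi(t)\to0$.\qed

\subsection{Proof of Theorem~\ref{th:2} (iii)}

Group $J_0,J_1,\dots$ into consecutive blocks, closing each block at the first window
that makes it connecting. On a block without its last window, some nonempty proper set
has outflow less than $1/(2K)$. By Assumption~\ref{as:3}, its complement has outflow at
most $1/2$ there. One of the two sets has at most $m$ nodes; take it as $S(k)$ for all
windows $J_k$ of the block.

For this sequence, the windows of a block other than the last contribute at most
$W/2<1$ in total to the sum in \eqref{eq:F}. The last window involves at most $N-1$
rows, so it contributes at most $W(N-1)L=\eta^L$. Hence $F(n)<\omega_2m(\eta^L+1)$ as
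long as $J_0,\dots,J_{n-1}$ lie in the first $\omega_2m$ blocks. All these blocks are
therefore contained in $[t_0,t_0+k^*L)$. By (ii) and \eqref{eq:rho},
\[
\Psi(t)\le(1-\rho^m)^{\omega_2}\Psi(t_0)\le\epsilon\Psi(t_0)\qquad(t\ge t_0+k^*L).
\]

To see that $k^*$ is finite, take any sequence allowed in \eqref{eq:F} and any $m$
consecutive blocks. If $S(k)\not\subseteq S(k+1)$ for one of their windows, that window
contributes a self-weight, hence at least $WL\eta$. Otherwise the sets only grow, so
they change at most $m-1$ times. Some block then sees no change and contributes at
least $W/(2K)$. Thus $F(n)\to\infty$.\qed

\section{Discussions}\label{se:disc}

We first show that, for $N\ge4$, the minimum in \eqref{eq:F} cannot be taken over sets
of one common cardinality as in \cite[Theorem~2(ii)]{X}.

\begin{example}\label{ex}
Let $N\ge4$ and $t_0=0$, and let $n$ be a large integer. The matrix $A(t)$ replaces
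each state by the mean over its part in the partition
\[
\begin{cases}
\{1,2\},\ \{3,\dots,N\} & \text{for }0\le t<n,\\
\{1,\dots,N-1\},\ \{N\} & \text{for }n\le t<2n,\\
\V & \text{for }t\ge2n.
\end{cases}
\]
These matrices are symmetric. Assumptions~\ref{as:1} and \ref{as:3} hold with
$\eta=1/N$ and $K=L=1$, and $\mathbb G_p$ is complete.

Let $S,S'$ be nonempty proper subsets of equal size, and let $t<2n$. The sum
$\sum_{i\notin S',\,j\in S}a_{ij}(t)$ is at least $1/N$ unless $S'$ contains every part
that meets $S$. In that case $S=S'$ is one of the two parts. The part sizes are
$2,N-2$ in the first phase and $1,N-1$ in the second, so no size occurs in both. Every
sequence of constant cardinality therefore collects at least $n/N$ in one of the two
phases.

Take $\epsilon=1/N$. The common-cardinality minimum at time $2n$ is at least $Wn/N$,
while the threshold $\omega_2m(\eta^L+1)$ does not depend on $n$. For large $n$, the
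$k^*$ of \cite{X} is thus at most $2n$. However, $x(0)=(0,0,1,\dots,1)^{\mathsf T}$ is
unchanged by the first phase, and the second phase gives
\[
\Psi(2n)=1-\frac{N-3}{N-1}=\frac2{N-1}>\epsilon\Psi(0).
\]
The same example defeats any threshold that depends only on $N,K,L,\eta,\epsilon$.
\end{example}

The gap in \cite{X} lies in the last step of the proof. The bound $\eta^L+1$ on the
flow during one interval holds for a minimizing sequence, but it is applied to all
sequences. Minimizers on different intervals need not have the same cardinality.

Next, the proof of Lemma~\ref{lm:cut} never removes a node from $S$, and it uses
balance only to bound $q$. It therefore gives a single criterion behind both theorems.

\begin{proposition}\label{pr}
Let Assumption~\ref{as:1} hold, and let $\mathbb G_p$ have a directed spanning tree
with root $r$. Suppose there is a constant $C$ such that $\In_S(I)\le C$ whenever
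$r\in S\subsetneq\V$ and $I$ is a finite interval with $\Out_S(I)<1$. Then global
consensus is reached.
\end{proposition}
\begin{proof}
In this proof, call $I$ connecting if $\Out_S(I)\ge1$ for all proper $S\ni r$. A
persistent arc leaves each such $S$, so every instant begins a connecting interval.
Repeat the proof of Lemma~\ref{lm:cut} for sets containing $r$, with $1$ in place of
$1/(2K)$. Now \eqref{eq:q} gives $q\ge e^{-\lambda C}$, so the lemma holds for these
sets with $\rho'=e^{-\lambda C}/(1+\eta^{-1})$ in place of $\rho$. Over $N-1$
connecting intervals we get $p_r(s)\ge(\rho')^{N-1}$. Repeated use of
Lemma~\ref{lm:contract} with $\xi=x_r(s)$ gives $\Psi(t)\to0$.
\end{proof}

Given a spanning tree, either balance condition supplies such a $C$. Under
Assumption~\ref{as:3}, take $C=K+NL$. Under Assumption~\ref{as:2}, a persistent arc
leaving $S$ has weight less than $1$ on $I$. Every persistent arc then has weight at
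most $K+L$ on $I$, and the other arcs have finite total weight.

\section{Conclusions}\label{se:concl}

For averaging with self-weights bounded below, inequality \eqref{eq:basic} accounts for
the consensus criteria under both window balance conditions. Applied to source
components, it shows that a persistent spanning tree is necessary. Applied to single
nodes along a path, it gives the arc-balanced rate. Applied to a growing set, it gives
the cut-balanced rate, and with it a corrected form of the convergence time stated in
\cite{X}.

\end{document}
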